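# Payoff-Based Learning of the Best Correlated Equilibrium at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated games in which each agent observes only its own realised payoffs. Regret-based reinforcement procedures bring the empirical distribution of play close to the set of correlated equilibria, but do not control which equilibrium is played. We give a procedure under which this distribution converges almost surely to a single correlated equilibrium in every finite game, at rate $O(\log n/n)$. If the agents all influence one another, directly or indirectly, the limit can be prescribed by any semialgebraic rule, such as the fairest or the most efficient equilibrium. Each agent also has asymptotically non-positive conditional regret against arbitrary opponents. With noisy payoffs the rate is $O((\log\log n/n)^{1/3})$. We prove that both rates are optimal, including their logarithmic factors, and we characterise the influence graphs on which an efficient equilibrium can be learned.

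**Keywords:** Multiagent systems · Reinforcement learning · Correlated equilibrium · Equilibrium selection · No regret

## 1 Introduction

A reinforcement learning (RL) agent adapts its play using only the payoffs it receives. Hart and Mas-Colell [2,3] showed that this information suffices for the empirical distribution of play to approach the set of correlated equilibria (CE). Nguyen, White and Nguyen [1] identify two weaknesses of that procedure: it is slow, and its outcome may be unfair. They add negative regrets to the update and report gains on both counts in simulations. Their theorems assert only that regrets vanish and that the CE set is approached when all agents use the rule. They leave open the rate of convergence and the learning of a globally optimal outcome.

The two questions have been studied separately. On speed, bandit algorithms for swap regret approach the CE set at a rate of about $n^{-1/2}$ [4,5]. The rate $\tilde O(1/n)$ of [6] requires the exact expected payoff of every action, and it concerns mixed strategies rather than realised play. These results do not select an equilibrium.

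On selection, the closest work is that of Marden [7] and of Borowski, Marden and Shamma [8], which builds on [9]. Their payoff-based rules select efficient coarse correlated equilibria, and [7] has a variant for CE. They assume generic or interdependent payoffs. Their guarantee is that the desired behaviour occurs a large fraction of the time when a perturbation parameter is small. They do not give almost sure convergence to the exact optimum.

This paper answers both questions with one procedure. Its contributions are the following.

1. *Convergence to a chosen equilibrium.* In every finite game, play converges almost surely to one CE at rate $O(\log n/n)$. In a connected game this is the CE chosen by a prescribed rule (Theorem 2). Agents who know neither their indices nor the population size lose only an arbitrarily slowly growing factor.
2. *Robustness.* An agent's conditional regret vanishes whatever the others do (Theorem 1). Both results extend to noisy payoffs, with rate $O((\log\log n/n)^{1/3})$ (Theorem 3).
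3. *Matching impossibility results.* Neither rate can be improved (Theorem 4). An efficient CE can be learned in all games with a given influence graph exactly when every arc lies on a directed cycle (Theorem 5).

## 2 Background

This section fixes the model and prepares three lemmas. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Distances between distributions are in $\ell_1$, and distances between payoff tables are in $\ell_\infty$.

We use Lévy's form of the Borel–Cantelli lemma. For adapted events, almost surely, the number that occur is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.

### 2.1 Game Model

There are $A\ge2$ players, each with action set $[m]$, where $m\ge2$. Player $a$ has payoff function $U_a:[m]^A\to[0,1]$. At stage $t$ the players simultaneously choose a profile $s_t$, and player $a$ observes only $U_a(s_t)$.

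A *payoff-based procedure* chooses actions from the stage number, the player's own past actions and payoffs, and private randomness. No player is told any payoff function. We consider two cases.

- *Numbered players* know their own indices and a common bound $L\ge A$.
- *Anonymous players* know neither, and all run the same program.

The *influence graph* has an arc $b\to a$, for $b\ne a$, if $U_a$ depends on the action of $b$. We call its strongly connected components simply *components*. The game is *connected* if there is only one. This is weaker than the interdependence of [9], which demands influence at every profile.

For a component $C$, let $P(C)$ be the set of players outside $C$ with a directed path to $C$. Payoffs in $C$ depend only on actions in $C\cup P(C)$. Each $x\in[m]^{P(C)}$ therefore induces a game $G_{C,x}$ among the players of $C$.

### 2.2 Equilibrium States

From the viewpoint of one player, write $s=(i,\ell)$, where $i$ is its own action, and write $U$ for its payoff. A distribution $z$ is a CE if, for every player and all $j,k\in[m]$,

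$$\sum_\ell z(j,\ell)\big(U(k,\ell)-U(j,\ell)\big)\le0. \tag{1}$$

The empirical distribution of $s_1,\dots,s_n$ is denoted by $z_n$.

A *selection rule* $f$ assigns a CE $f(V)$ to every game $V$ with payoffs in $[0,1]$, and is a semialgebraic map for each number of players. It need not be continuous.

For example, let $W$ be a continuous semialgebraic function of the expected payoffs, and let $f(V)$ be the lexicographically first maximiser of $W$ over the CE of $V$. This is a selection rule by the Tarski–Seidenberg theorem. It covers the sum of payoffs (the *utilitarian* rule), their minimum and their product. It also covers the fairness index of [1], after a positive shift of payoffs.

We use the following stratification theorem [10]. The domain of a semialgebraic map can be partitioned into finitely many embedded $C^1$ submanifolds, called strata, with two properties. The map is $C^1$ on each stratum. If a point of one stratum lies in the closure of another, the latter has larger dimension.

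Fix such a partition for $f$. Given a game $\tilde V$ and $\varepsilon>0$, take a stratum of least dimension among those meeting the closed $\varepsilon$-ball around $\tilde V$. Take a point $V'$ of that stratum in the ball, and set $f^\varepsilon(\tilde V)=f(V')$. Both choices follow a fixed convention. This treatment of discontinuities is in the spirit of hypothesis testing in the limit [11].

**Lemma 1.** *For each game $V$ there is a constant $K$ such that, for all small $\varepsilon$, the bound $\|\tilde V-V\|\le\varepsilon$ implies $\|f^\varepsilon(\tilde V)-f(V)\|\le K\varepsilon$.*

*Proof.* The stratum of $V$ meets the ball. Any other stratum meeting the ball comes within $2\varepsilon$ of $V$. For small $\varepsilon$ it must then contain $V$ in its closure, so it has larger dimension. Hence $V'$ lies in the stratum of $V$, and $\|V'-V\|\le2\varepsilon$. On that stratum $f$ is locally Lipschitz. ∎

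The stage number will serve as the correlation device. For $t=\sum_i t_i2^i$ in binary, let $u_t=\sum_i t_i2^{-i-1}$. This is the van der Corput sequence.

Each block of stages $\{j2^h,\dots,(j+1)2^h-1\}$ places exactly one point in each dyadic interval of length $2^{-h}$. So for every interval $I\subseteq[0,1)$,

$$\big|\#\{t\text{ in the block}:u_t\in I\}-2^h|I|\big|\le2. \tag{2}$$

A set $J$ of consecutive stages in $[n]$ is a disjoint union of at most $2\log(2n)$ such blocks. Therefore

$$\big|\#\{t\in J:u_t\in I\}-|J|\,|I|\big|\le4\log(2n). \tag{3}$$

Suppose a distribution $\pi_{C,x}$ on $[m]^C$ is given for every component $C$ and every $x\in[m]^{P(C)}$. We define a *plan* $\sigma:[0,1)\to[m]^A$, treating the components in topological order. Cut the set $\{u:\sigma_{P(C)}(u)=x\}$, which is $[0,1)$ if $P(C)$ is empty, into consecutive half-open intervals $I_{C,x,y}$. These are ordered lexicographically in $y\in[m]^C$ and have lengths proportional to $\pi_{C,x}(y)$. Put $\sigma_C=y$ on $I_{C,x,y}$.

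**Lemma 2.** *The plan is well defined and its level sets are intervals. The intervals $I_{C,x,y}$ can be given endpoints that are Lipschitz functions of $\pi$. The map $\sigma_C$ depends only on the distributions of components contained in $C\cup P(C)$.*

*Proof.* We use induction, noting that $I_{C,x,y}=\{\sigma_{P(C)}=x,\ \sigma_C=y\}$. The set $P(C)$ is a union of components and contains the predecessors of all its members. So $\{\sigma_{P(C)}=x\}$ is an intersection of previously constructed intervals, one for each of these components.

This intersection equals $[\alpha,\beta)$, where $\alpha$ is the largest left endpoint and $\beta$ is the maximum of $\alpha$ and the smallest right endpoint. The same reasoning applies to the level sets of $\sigma$. All endpoints arise from $\pi$ through finitely many sums, differences, products, maxima and minima of bounded numbers, so they are Lipschitz. The last claim is clear from the construction. ∎

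Let $\sigma^*$ be the plan with $\pi_{C,x}=f(G_{C,x})$, and let $z^*$ be the law of $\sigma^*(u)$ for uniform $u$. For a player in $C$, inequality (1) holds conditionally on each $x$. Thus **$z^*$ is a CE of the game $G$, and $z^*=f(G)$ if $G$ is connected.**

### 2.3 Regret-Based Reinforcement Learning

A player's average conditional regret is

$$B_n(j,k)=\frac1n\sum_{t\le n}\mathbf 1\{i_t=j\}\big(U(k,\ell_t)-U(j,\ell_t)\big).$$

A procedure is *safe* if $\limsup_n\max_{j,k}B_n(j,k)\le0$ almost surely, in every game and against all opponents. The opponents may use the entire past, but not the player's current random choice.

We need a safe *fallback rule*, and use the invariant-vector form of regret matching with estimated payoffs, following [2,3]. It keeps a matrix $R$, initially zero. On its $\tau$-th call it finds a probability vector $q$ such that

$$\sum_jq(j)R^+(j,k)=q(k)\sum_jR^+(k,j)\qquad\text{for all }k.$$

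It draws $i$ from $p=(1-\tau^{-1/2})q+\tau^{-1/2}/m$ and observes a payoff $Y$. It then sets $\hat w(k)=Y\mathbf 1\{i=k\}/p(k)$ and adds to $R$ the matrix

$$X_\tau(j,k)=q(j)\big(\hat w(k)-\hat w(j)\big).$$

**Lemma 3.** *Suppose the rule is called at stages determined by the past. Suppose also that, given the past and the current profile, $Y$ has mean $U(i,\ell)$ and bounded variance. Then, almost surely, each conditional regret summed over the calls up to stage $n$ is at most $o(n)$.*

*Proof.* The choice of $q$ gives $\langle R^+,X_\tau\rangle=0$. Hence, after $\tau$ calls, $\|R^+\|_2^2\le\sum_{h\le\tau}\|X_h\|_2^2$. The conditional mean of $\|X_\tau\|_2^2$ is $O(\sqrt\tau)$, so $\sum_\tau\|X_\tau\|_2^2/\tau^2$ has finite expectation. Kronecker's lemma gives $\|R^+\|_2=o(\tau)$.

Given the past and $\ell$, the means of $X_\tau(j,k)$ and of the true regret increment differ by at most $\tau^{-1/2}$. The same second-moment bound allows us to apply the martingale strong law. So the true regret sum differs from $R(j,k)$ by $o(\tau)$. If there are only finitely many calls, the claim is trivial. ∎

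## 3 Algorithm

This section presents the procedure and proves its guarantees.

### 3.1 Reinforcement Learning with Equilibrium Selection

Epoch $r\ge1$ consists of the stages $n_r\le t<n_{r+1}$. We set

$$n_r=2^{2^r},\qquad b_r=\log n_{r+1},\qquad \varepsilon_r=2^{-b_r},\qquad c(L)=3L^3m^{2L}.$$

Play before the first epoch is arbitrary.

In epoch $r$ each player has a *name* in $[L_r]$. Numbered players use their indices, with $L_r=L$. For them we put $g\equiv1$.

For anonymous players, fix any nondecreasing unbounded function $g\ge1$. We may assume $g(n)\le\log n$ for $n\ge2$. Let $L_r$ be the largest $L$ with $c(L)\le g(n_r)$, or $1$ if there is none. Player $a$ draws $\xi_a$ uniformly from $(0,1]$ once, and uses the name $\lceil L_r\xi_a\rceil$. Almost surely, the names are eventually distinct and ordered as the $\xi_a$ are. We use this order of the players in the definition of $z^*$.

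In both cases $c(L_r)=O(g(n_r))$. Each player keeps a counter $d$, initially $1$, and performs the following steps in epoch $r$, with $L=L_r$.

**Step 1: Survey.** Go through all $v\in[m]^L$ in lexicographic order. A player named $y$ plays $v_y$ and stores its payoff as $T(v)$. It then forms a *record* with three parts: the bit $1$; $L$ bits marking the other coordinates on which $T$ depends; and each entry of $T$, written with $b_r$ bits to accuracy $\varepsilon_r$.

**Step 2: Relay.** Name $x$ transmits one bit through a repetition of the survey. Its holder plays as in the survey to send $0$, and plays action $1$ throughout to send $1$. Every other player plays as in the survey. Such a player reads $0$ if it observes its table $T$ again, and reads $1$ otherwise.

Each player holds an array of $L$ records. Initially this contains its own record in the position of its name, and zeros elsewhere. In each of $L$ rounds, every name in turn transmits its array. Each listener replaces its own array by the bitwise OR of that array and the one it read.

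**Step 3: Plan.** Take the names whose records begin with $1$, and the graph that the records describe on these names. For each component $C$ and each $x$, read a game $\tilde G_{C,x}$ from the records, setting the coordinates outside $C\cup P(C)$ to $1$. Form the plan $\sigma$ with

$$\pi_{C,x}=f^{\varepsilon_r}(\tilde G_{C,x}),$$

assigning action $1$ to absent names.

The player checks that the law of $\sigma$ satisfies its own inequalities (1), computed from $T$, with error at most $4\varepsilon_r$. If the check fails, it uses the fallback rule for the rest of the epoch.

**Step 4: Play and audit.** At stage $t$, let $j_t$ be the player's own coordinate of $\sigma(u_t)$. Let $w_t(k)$ be the value of $T$ at $\sigma(u_t)$ with that coordinate replaced by $k$.

With probability $1-d^2/t$ the player plays $j_t$. Otherwise it *audits*, by playing a uniformly random action $k$. If an audit returns a payoff other than $w_t(k)$, an *alarm* occurs. The player then increases $d$ by one and uses the fallback rule for the rest of the epoch.

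A player has at most one alarm per epoch, so $d\le r$ and $d^2\le t$ in Step 4. The fallback rule keeps its state between calls.

Steps 1 and 2 take $m^L+L^3m^L(1+L+m^Lb_r)\le c(L)b_r$ stages. They are cut off in the finitely many epochs too short to hold them. Since $b_1+\dots+b_r\le4\log n_r$,

$$\#\{t\le n:t\text{ belongs to Step 1 or 2}\}=O(g(n)\log n). \tag{4}$$

### 3.2 Discussion

(a) The players signal through their actions. This idea is familiar from uncoupled dynamics [12] and multiplayer bandits [13]. Following a plan until a deviation is detected is also familiar [14]. Here actions are unobserved, influence may be one-way or confined to a few profiles, and the target may be a discontinuous function of the payoffs.

(b) The procedure uses the same feedback as [1], but it is not a simple behavioural rule. It stores whole payoff tables, which the limited-storage model of [15] deliberately excludes. Our lower bounds hold with no restriction on storage or computation.

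(c) The constants are exponential in the number of players, and we make no claim of computational efficiency. Selection cannot avoid an exponential delay in general. If all players receive $1$ at one unknown profile and $0$ elsewhere, finding that profile takes order $m^A$ stages.

(d) Audits become more frequent only after an alarm. This makes safety compatible with $O(\log n)$ audits in self-play. We claim no rate against arbitrary opponents.

### 3.3 Convergence Analysis

**Theorem 1.** *The procedure is safe: a player who follows it has $\limsup_n\max_{j,k}B_n(j,k)\le0$ almost surely, whatever the other players do.*

The player's plan has little regret with respect to its own predictions. The proof shows that the audits force these predictions to be right at almost all stages where the plan is used.

*Proof.* By (4) and Lemma 3, the stages outside Step 4 contribute at most $o(n)$ to $nB_n(j,k)$.

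Call a stage of Step 4 *wrong* if $U(\cdot,\ell_t)\ne w_t$. Given the past and $\ell_t$, a wrong stage causes an alarm with probability at least $d^2/(mt)$. At most one alarm occurs at each value of the counter. Hence, for every fixed $d$,

$$\mathbf E\sum_{t\text{ wrong, counter}=d}\frac{d^2}{mt}\le1.$$

Summing over $d$ gives

$$\mathbf E\sum_{t\text{ wrong}}\frac1t\le m\sum_{d\ge1}d^{-2}<\infty.$$

By Kronecker's lemma there are almost surely $o(n)$ wrong stages up to $n$. The audit probability is $O((\log\log t)^2/t)$, so the same argument shows that there are $o(n)$ audits.

At every other stage of Step 4, the regret increment equals $\mathbf 1\{j_t=j\}(w_t(k)-w_t(j))$. Sum this expression over all Step 4 stages of epoch $r$ up to time $n$. These stages are consecutive, and there are fewer than $1/\varepsilon_r$ of them. Apply (3) to the at most $m^{L_r}$ level sets of $\sigma$, and use the check in Step 3. The sum is at most

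$$4+4m^{L_r}\log(2n)=O(\log^2n).$$

There are $O(\log\log n)$ epochs up to time $n$, which completes the proof. ∎

**Theorem 2.** *Let $f$ be any selection rule and $G$ any finite game. If all players follow the procedure, then almost surely $z_n$ converges to the correlated equilibrium $z^*$, and*

$$\|z_n-z^*\|=O\!\left(\frac{g(n)\log n}{n}\right).$$

*Here $g\equiv1$ for numbered players. The implied constant may depend on $f$, $G$, $L$ and the realisation. If $G$ is connected, then $z^*=f(G)$.*

*Proof.* Consider an epoch late enough that the names are distinct and Steps 1 and 2 are completed.

*The relay is correct.* Each table $T$ is its owner's payoff function, with extra coordinates on which it does not depend. If $T$ depends on coordinate $x$, then $T(v)\ne T(1,v_{-x})$ for some $v$. Its owner therefore reads every bit from $x$ correctly. If $T$ does not depend on $x$, its owner reads only zeros from $x$.

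By induction, each position of each array is either zero or the true record of that name. Every round carries each record across at least one more arc. So each player ends with its own record and exactly the records of the players who have a path to it.

*The plans agree.* By Lemma 2, the players' plans are restrictions of a single plan $\sigma_r$ for the whole game. Each $\pi_{C,x}$ is an exact CE of a game within $2\varepsilon_r$ of $G_{C,x}$. The law of $\sigma_r$ therefore satisfies (1) with error at most $4\varepsilon_r$, and every check in Step 3 succeeds.

*Alarms stop.* Until the first alarm of the epoch, a player who audits alone receives the payoff it predicted. So the first alarm requires two players to audit at the same stage. At stage $t$ of epoch $r$ this has probability at most $A^2r^4/t^2$, which is summable over $t$.

Almost surely there are thus finitely many alarms, and all counters remain bounded. Lévy's lemma then bounds the number of audits up to time $n$ by $O(\log n)$.

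*The plans converge.* Apply Lemma 1 to the finitely many games $G_{C,x}$, and then Lemma 2. For large $r$, the endpoints defining $\sigma_r$ are within $O(\varepsilon_r)$ of those defining $\sigma^*$. The two plans therefore agree outside a bounded number of intervals of length $O(\varepsilon_r)$. By (2), these intervals contain $O(1)$ of the points $u_t$ with $t<n_{r+1}=1/\varepsilon_r$.

Together with (4), these facts give

$$\#\{t\le n:s_t\ne\sigma^*(u_t)\}=O(g(n)\log n).$$

Finally, apply (3) to the level sets of $\sigma^*$. The empirical distribution of $\sigma^*(u_1),\dots,\sigma^*(u_n)$ is within $4m^A\log(2n)/n$ of $z^*$. ∎

We next allow noise. A player now observes $Y_t=U(s_t)+\zeta_t$, where

$$\mathbf E\big[e^{\lambda\zeta_t}\mid\text{past},s_t\big]\le e^{\lambda^2/2}\qquad\text{for all real }\lambda.$$

Use the epochs $n_r=2^r$ for $r\ge2$, with $\varepsilon_r=(2^{-r}\ln r)^{1/3}$ and $b_r=r$. Change the steps as follows.

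1. Repeat each survey stage $\lceil32\varepsilon_r^{-2}\ln r\rceil$ times, and let $T(v)$ be the average payoff, clipped to $[0,1]$. Mark a coordinate if changing it alone can change $T$ by more than $1/r$.
2. Repeat each relay stage $r^3$ times. Read $1$ if some average differs from the corresponding entry of $T$ by more than $1/r$.
3. Omit the check in Step 3.
4. Audit with probability $\varepsilon_r$. Raise an alarm when, for some $j,k$, the sum over the current epoch of the following estimate exceeds $2^{0.9r}$:

$$\mathbf 1\{\text{audit at }t\}\,\frac m{\varepsilon_r}\,Y_t\,\mathbf 1\{j_t=j\}\big(\mathbf 1\{i_t=k\}-\mathbf 1\{i_t=j\}\big). \tag{5}$$

**Theorem 3.** *With noisy payoffs the modified procedure is safe. If all players follow it, then in every finite game, almost surely,*

$$\|z_n-z^*\|=O\!\left(g(n)\Big(\frac{\log\log n}{n}\Big)^{1/3}\right).$$

*Proof.* Since $\varepsilon_r^{-2}\ln r=2^r\varepsilon_r$, the survey takes $O(g(n_r)2^r\varepsilon_r)$ stages. The relay takes $O(r^5)$ stages. By the Chernoff bound and Borel–Cantelli, each player makes at most $2\cdot2^r\varepsilon_r$ audits in every late epoch.

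Given the past and $\ell_t$, the mean of (5) is

$$\mathbf 1\{j_t=j\}\big(U(k,\ell_t)-U(j,\ell_t)\big). \tag{6}$$

The difference between (5) and (6) is conditionally sub-Gaussian with scale $O(m/\varepsilon_r)$. Apply the martingale tail bound, a union bound over the stages of the epoch, and Borel–Cantelli. In all late epochs, the partial sums of (5) and (6) then differ by at most

$$O(r2^{r/2}/\varepsilon_r)=o(2^{0.9r}).$$

The alarm therefore keeps the partial sums of (6) below $2\cdot2^{0.9r}$. Outside audits, (6) is the true regret increment. Summing over epochs and using Lemma 3 proves safety.

Now suppose that all players follow the procedure. A survey average errs by more than $\varepsilon_r/2$ with probability at most $2r^{-4}$, and there are $O(r)$ such averages. A relay average errs by more than $1/(2r)$ with probability at most $2e^{-r/8}$, and there are $O(r^2)$ of these. Almost surely neither error occurs in late epochs.

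For large $r$ we have $2^{1-r}\le\varepsilon_r<1/r$. Also, every nonzero difference between two payoffs of a player exceeds $2/r$. Thus all marks and all received bits are correct, and the recorded entries are within $\varepsilon_r$ of the true payoffs. As in Theorem 2, the players share a plan $\sigma_r$ whose law satisfies (1) with error at most $4\varepsilon_r$.

Up to and including the stage of a first alarm, play follows $\sigma_r$ except at audits. By (3), the partial sums of (6) are then at most $O(2^r\varepsilon_r+r)=o(2^{0.9r})$. So late epochs have no alarm.

By Lemmas 1 and 2 and by (2), we have $\sigma_r(u_t)\ne\sigma^*(u_t)$ at only $O(2^r\varepsilon_r)$ stages of epoch $r$. Summing over epochs, $s_t\ne\sigma^*(u_t)$ at $O(g(n)n^{2/3}(\log\log n)^{1/3})$ stages up to $n$. Inequality (3) finishes the proof. ∎

## 4 Evaluation

We first apply the results to the benchmark of [1], and then compare the procedure with all payoff-based procedures.

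In the commons game of [1], each of $A\ge200$ agents receives $1$ for abstaining, and $101-\eta$ for being one of $\eta$ users of a resource. After a common rescaling of payoffs, this is a connected game in our model.

Every profile with $99$ users is a Nash equilibrium. The uniform mixture of these profiles is a CE that pays each agent $1+99/A$. Take $f$ to maximise the minimum payoff. Its CE pays all agents equally, since otherwise averaging over permutations of the agents would raise the minimum.

By Theorem 2, all average payoffs converge almost surely to a common value of at least $1+99/A$. The limit is perfectly fair. It is also strictly better for everyone than the outcome $\eta=100$, which [1] singles out as fairest and which pays $1$.

For the lower bounds, consider the following games $G_\theta$, with $A=m=3$ and $\theta\in(1/8,1/4)$:

$$U_1=\begin{cases}\frac12&s_1=1,\\ \frac12+\theta&(s_1,s_2)=(2,1),\\ \frac14&\text{otherwise,}\end{cases}\qquad U_2=\begin{cases}1&s_2\ne3,\\ \frac12\mathbf 1\{s_3=1\}&s_2=3,\end{cases}\qquad U_3=\tfrac12\mathbf 1\{s_1=s_2=1\}.$$

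These games are connected through the cycle $2\to1\to3\to2$. Put $p(\theta)=1/(1+4\theta)$, so that $p>1/2$ and $|p'|\ge1$.

In any CE we have $s_2\ne3$, by strict dominance. Inequality (1) for player 1, with $j=1$ and $k=2$, gives $\mathbf P(s_2=1\mid s_1=1)\le p(\theta)$. Conditionally on $s_1=1$, the mean of $U_1+U_3$ is therefore at most $(1+p(\theta))/2$, a number above $3/4$. When $s_1\ne1$, we have $U_1+U_3<3/4$.

The bound is attained exactly by the distributions with

$$s_1=1,\qquad s_2\in\{1,2\},\qquad \mathbf P(s_2=1)=p(\theta). \tag{7}$$

All of these are CE, so they are the CE of maximal total payoff. Let $D_n$ be the distance from $z_n$ to the set (7).

**Theorem 4.** *Fix any payoff-based procedures for numbered players.*

*(a) With exact payoffs, for almost every $\theta$, almost surely*

$$\limsup_n\frac{nD_n}{\log n}\ge\frac12.$$

*(b) With independent standard Gaussian noise, for almost every $\theta$, almost surely*

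$$\limsup_n\Big(\frac n{\ln\ln n}\Big)^{1/3}D_n\ge\frac25.$$

*(c) If the procedure of player 1 is safe, there is a game with exact payoffs in which, almost surely, the distance from $z_n$ to the whole CE set is not $o(\log n/n)$.*

Selection alone therefore forces the rate of Theorem 2, and so does safety alone. The exponent $1/3$ reflects a cost of exploration also found in learning to persuade [16]. The iterated logarithm is related to Farrell's lower bound for sequential tests [17].

*Proof.* (a) Fix the random seed of player 2. This player observes the constant $1$ except when it plays action 3, and then it observes one bit.

Let $n=4^j$ and suppose $D_n\le j/n$. By (7), player 2 has used action 3 at most $j$ times. Its first $n$ actions then form one of at most $2^j$ sequences, and this list does not depend on $\theta$. Moreover, its frequency of action 1 is within $j/n$ of $p(\theta)$.

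Since $|p'|\ge1$, the parameter $\theta$ lies in a set of measure at most $2^j\cdot2j/4^j$ that is determined by the seed. These measures are summable in $j$. By Borel–Cantelli and Fubini, for almost every $\theta$, almost surely $D_{4^j}>j/4^j$ for all large $j$.

(b) Draw $\theta$ from $N(0,1)$. The play is defined for every real $\theta$. A conclusion that holds almost surely under this prior holds for almost every $\theta\in(1/8,1/4)$.

The parameter enters only through the payoffs of player 1 at stages with $(s_1,s_2)=(2,1)$. Generate these payoffs in advance, as a sequence of $N(\frac12+\theta,1)$ samples that are independent given $\theta$. Let $\mathcal F_j$ be generated by the first $16^j-1$ samples, the players' seeds and all other noise. Put

$$\mu_j=\mathbf E[\theta\mid\mathcal F_j],\qquad \rho_j=\sqrt{16^{-j}\ln j},\qquad t_j=\lfloor16^j/\rho_j\rfloor\qquad(j\ge2).$$

Then $\theta-\mu_j\sim N(0,16^{-j})$. The increment $\mu_{j+1}-\mu_j$ is independent of $\mathcal F_j$ and has law $N(0,\frac{15}{16}16^{-j})$.

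Define an $\mathcal F_j$-measurable estimate $\hat\theta_j$ by running the play for $t_j$ stages. If this requires more than $16^j-1$ samples, set $\hat\theta_j=0$. Otherwise clip player 2's frequency of action 1 to $[1/2,2/3]$ and apply $p^{-1}$.

Among intervals of a given length, a Gaussian law gives the most mass to the one centred at its mean. So for a standard normal $Z$,

$$\mathbf P\big(|\mu_{j+1}-\hat\theta_j|>0.9\rho_j\mid\mathcal F_j\big)\ge\mathbf P\big(|Z|>\sqrt{\ln j}\big).$$

The right side is not summable, and the event on the left belongs to $\mathcal F_{j+1}$. By Lévy's lemma it occurs infinitely often. On the other hand,

$$\mathbf P\big(|\theta-\mu_{j+1}|>\rho_j/2\big)=\mathbf P\big(|Z|>2\sqrt{\ln j}\big)\le2j^{-2}.$$

Hence $|\hat\theta_j-\theta|>0.4\rho_j$ infinitely often, almost surely.

Suppose that $\theta\in(1/8,1/4)$ and $D_{t_j}\le0.4\rho_j$. By (7), at most $0.4\cdot16^j$ samples have been used, and $|\hat\theta_j-\theta|\le0.4\rho_j$. It follows that $D_{t_j}>0.4\rho_j$ infinitely often. Since $t_j\rho_j^3\sim\ln j\sim\ln\ln t_j$, this proves (b).

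(c) Take $U_1=\frac12\mathbf 1\{s_1=1\}$, and let $N_n$ count the stages up to $n$ with $s_1\ne1$. The distance from $z_n$ to the CE set is at least $N_n/n$. Suppose that the event $E=\{N_n=o(\log n)\}$ has positive probability.

Let $H_j$ be the event that $s_1\ne1$ at some stage of the block $[4^j,4^{j+1})$. By bounded convergence, $J^{-1}\sum_{j\le J}\mathbf P(H_j\mid E)\to0$. So there is an infinite deterministic set $\mathcal J$ with $\sum_{j\in\mathcal J}\mathbf P(H_j\mid E)<1$. With positive probability, player 1 therefore plays action 1 throughout every block indexed by $\mathcal J$.

Now add $\mathbf 1\{s_1=s_2=2\}$ to $U_1$. Let player 2 play action 2 on these blocks and action 1 elsewhere. For every seed in the event just described, the observations and actions of player 1 are unchanged. At the end of each such block,

$$B_n(1,2)\ge\frac{\frac12\cdot3\cdot4^j-\frac12\cdot4^j}{4^{j+1}}=\frac14.$$

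This contradicts safety. ∎

Finally, we determine how much mutual influence selection requires.

**Theorem 5.** *Let $\Gamma$ be a directed graph without loops on the players. The following are equivalent.*

*(i) Some payoff-based procedures make $z_n$ converge almost surely to the set of CE of maximal total payoff, in every game with influence graph $\Gamma$.*

*(ii) Every arc of $\Gamma$ lies on a directed cycle.*

*Proof.* Assume (ii). Then every $P(C)$ is empty. The marginal of any CE on a component is a CE of that component's game, and the total payoff is a sum over components. For the utilitarian rule, $z^*$ maximises each term of this sum. Theorem 2 gives (i).

Conversely, suppose that the arc $b\to a$ lies on no cycle. For $j\in\{1,2\}$, define a game by

$$U_h(s)=\tfrac12\mathbf 1\{h\ne b,\ s_h=1\}+\frac1{8A}\sum_{h'\to h}\mathbf 1\{s_{h'}=1\}+\tfrac14\mathbf 1\{h=a,\ s_b=j\}.$$

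Both games have influence graph $\Gamma$. Action 1 is strictly dominant for every player except $b$, and $b$ is indifferent among its actions. In the unique CE of maximal total payoff, $b$ plays $j$.

Consider the set consisting of $b$ and all players with a path to $b$. It does not contain $a$. Its members' payoffs are therefore the same in both games, and they depend only on actions within the set. So the action sequence of $b$ has the same law in both games. Its frequencies cannot converge almost surely both to action 1 and to action 2, and (i) fails. ∎

## 5 Conclusion

Own-payoff feedback suffices for almost sure convergence to a single correlated equilibrium in every finite game. In connected games, the limit can be the fairest or the most efficient equilibrium, while each agent retains its regret guarantee against arbitrary opponents. For numbered players, the optimal almost sure rate is $\log n/n$ with exact payoffs and $(\log\log n/n)^{1/3}$ with noisy payoffs.

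Two questions remain open. One is whether anonymous players can avoid the slowly growing factor $g$. The other is whether the same rates can be reached with memory that does not grow with the number of players.
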